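# The value of labels in mixtures of partially linear experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixture of partially linear experts, the label of the expert behind each response is unobserved. Fisher information suggests that this costs only a constant factor in sample size. We ask how many labelled observations can be simulated from $n$ unlabelled ones, with vanishing total variation error, when the unspecified curves have Hölder smoothness $s$. For $s>1/2$ the threshold is $\lambda^*n$, where $1-\lambda^*$ is the largest fraction of missing information. For $s<1/2$ and unequal variances it is $n^{2s}\exp\{(K^*+o(1))(\log n)^{2/3}\}$, with an explicit constant $K^*$. If the experts share a variance and their linear parts cross, it is $n^{\min\{1,\,8s/(4s+1)\}+o(1)}$. Each result consists of a construction and a matching lower bound.

## 1 Introduction

Jacobs et al. (1991) proposed the mixture of experts, in which a gate depending on the covariates assigns each observation to one of several regressions. Engle et al. (1986) had combined linear effects with an unspecified curve, and Wu and Liu (2017) brought this structure to finite mixtures. Hwang et al. (2024) joined the two ideas in the mixture of partially linear experts (MoPLE). They studied its identifiability and fitted it by an ECM algorithm that treats the labels as missing data. Recently, Maleki and McLachlan (2026) extended the model to censored responses and non-normal errors.

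The cost of missing labels is usually measured through Fisher information. Dempster et al. (1977) related the fraction of missing information to the speed of the EM algorithm. O'Neill (1978) and Castelli and Cover (1996) computed the relative value of labelled and unlabelled observations in parametric classification.

However, such calculations concern particular tasks. The deficiency of Le Cam (1964) compares all bounded decision problems at once, by asking whether one data set can be simulated from another. Mu et al. (2021) studied sample-size conversion for two parameter values. Brown and Low (1996), Nussbaum (1996), and Grama and Nussbaum (2002) showed that experiments with one unknown function are asymptotically Gaussian for smoothness above $1/2$. Brown and Zhang (1998) showed that equivalence can fail at $1/2$, and Ray and Schmidt-Hieber (2018) found the order of the deficiency between density estimation and white noise. These nonparametric results use matched sample sizes, so they do not say how much can still be simulated once equivalence fails.

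In this paper, we determine how many labelled observations $n$ unlabelled MoPLE observations are worth. To our knowledge, this question has not been studied. The thresholds are as follows.

| Setting | Labelled observations | Result |
|---|---|---|
| $s>1/2$ | $\lambda^*n$ | Theorem 1 |
| $s<1/2$, one variance strictly largest | $n^{2s}\exp\{(K^*+o(1))(\log n)^{2/3}\}$ | Theorem 2 |
| $s>0$, common variance, crossing experts | $n^{\min\{1,\,8s/(4s+1)\}+o(1)}$ | Theorem 3 |

The first line is what Gaussian approximation would predict, although we prove it directly. The other two cannot be seen from Fisher information, which is comparable in the two samples for every $s$. With unequal variances, the widest expert hides the tails of the others, and a large labelled residual must be assembled from many unlabelled neighbours. With a common variance, the linear parts can expose every tail, and pairs of neighbours suffice.

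Several tools are borrowed. Localization by a preliminary estimator follows Nussbaum (1996), and comparing Bayes risks on a hypercube follows Brown and Zhang (1998). Lou et al. (2024) simulate from truncated signed kernels. The functions that isolate an expert in Section 5.2 are an instance of higher-order orthogonalization (Bonhomme et al., 2024). The variance estimator there follows Shen et al. (2020).

Section 2 describes the model and the comparison, and Section 3 gives a preliminary estimator. Section 4 treats smooth curves, while Section 5 treats rough ones. Section 6 contains a discussion.

## 2 Labelled and unlabelled mixtures

### 2.1 Mixture of partially linear experts

Let $(X,U)\in[0,1]^p\times[0,1]$ have a known, continuous, positive density $f$, and fix $C\ge2$. The gate is
$$\pi_c(x)=\frac{\exp(\alpha_{0c}+x^\top\alpha_c)}{\sum_{j=1}^C\exp(\alpha_{0j}+x^\top\alpha_j)},\qquad(\alpha_{0C},\alpha_C)=0.$$
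The vector $\theta$ collects the free gating coefficients, the slopes $\beta_c$, and the standard deviations $\sigma_c$. In the model with a common variance it contains a single $\sigma$.

For intercepts $a\in\mathbb R^C$, put $\eta=(\theta,a)$, $\mu_c(x)=x^\top\beta_c+a_c$, and
$$q_\eta(c,y\mid x)=\pi_c(x)\,\phi(y;\mu_c(x),\sigma_c^2),\qquad p_\eta(y\mid x)=\sum_{c=1}^Cq_\eta(c,y\mid x),$$
where $\phi$ is the normal density. We write $\varphi$ for the standard normal density.

The MoPLE parameter is $\vartheta=(\theta,g)$, with $g=(g_1,\dots,g_C)$. Given $(X,U)=(x,u)$, the label and response $(Z,Y)$ have density $q_{\eta(u)}(\cdot\mid x)$, where $\eta(u)=(\theta,g(u))$. We assume the following throughout.

**(A)** The parameter set $\mathcal P$ is a nonempty, bounded, open subset of $\mathbb R^{\dim\theta}\times\mathcal C^s([0,1])^C$, where $\mathcal C^s$ is the Hölder space. There are disjoint compact sets $\Omega_c\subset\mathbb R^p\times(0,\infty)$ with $(\beta_c,\sigma_c)\in\Omega_c$ on $\mathcal P$.

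The second part is a uniform version of the identifiability condition of Hwang et al. (2024), and it fixes the meaning of the labels. Let $H$ be the closure of $\{\eta(u):\vartheta\in\mathcal P,\ u\in[0,1]\}$, which is compact. Let $I_\eta(x)\preceq J_\eta(x)$ be the Fisher information matrices of $p_\eta(\cdot\mid x)$ and $q_\eta(\cdot\mid x)$. The posterior label probabilities and standardized residuals are
$$z_c=q_\eta(c,y\mid x)/p_\eta(y\mid x),\qquad r_c=\{y-\mu_c(x)\}/\sigma_c.$$

**Lemma 1.**

(a) *If the pairs $(\mu_c,\sigma_c)$ are distinct and $\sum_cP_c(y)\phi(y;\mu_c,\sigma_c^2)\equiv0$ for polynomials $P_c$, then every $P_c$ is zero.*

(b) *On $H$, $\iint(p_\eta-p_{\eta'})^2\,dy\,dx\asymp|\eta-\eta'|^2$. The eigenvalues of $\int I_\eta(x)dx$ and $\int J_\eta(x)dx$ are bounded away from zero and infinity.*

*Proof.* (a) Among the nonzero terms, take those with the largest $\sigma_c$, and among these the one with the largest $\mu_c$. It dominates all others as $y\to\infty$.

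(b) Let $\eta,\eta'\in H$. For almost every $x$, pairs $(\mu_c(x),\sigma_c)$ with different indices are distinct, whether they belong to $\eta$ or to $\eta'$. By (a), $p_\eta=p_{\eta'}$ implies $q_\eta=q_{\eta'}$, and hence $\eta=\eta'$. Likewise, $v^\top\nabla p_\eta=0$ implies $v^\top\nabla q_\eta=0$, and hence $v=0$. A smooth map that is injective on a compact set, with injective derivative, is bi-Lipschitz there. The eigenvalue bounds follow by continuity. ∎

### 2.2 Proposed comparison

Let $P_\vartheta$ be the law of $(X,U,Y)$ and $Q_\vartheta$ the law of $(X,U,Z,Y)$. We study the deficiency
$$\delta(n,m)=\inf_{\mathsf K}\sup_{\vartheta\in\mathcal P}\|\mathsf KP_\vartheta^n-Q_\vartheta^m\|_{\rm TV}\in[0,1],$$
where $\mathsf K$ ranges over Markov kernels. It is nondecreasing in $m$. For a loss in $[0,1]$, any rule based on $m$ labelled observations can be imitated from $n$ unlabelled ones with excess risk at most $\delta(n,m)$.

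Write $L=\log n$. "With high probability" means with probability tending to one uniformly over $\mathcal P$, and all implicit constants are uniform too. Our constructions do not use openness of $\mathcal P$, so in them $s$ may be replaced by a smaller value.

The lower bounds for rough curves use the following priors. Fix $(\theta,g_0)\in\mathcal P$, a vector $v\in\mathbb R^C$ with $\|v\|_\infty=1$, and an interval $G\subset[0,1]$. Divide $G$ into $N$ equal cells. Let $\omega_j$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported in cell $j$ and equal to one on its middle half. Put
$$g_c=g_{0c}+h\sigma_cv_c\sum_{j=1}^N\xi_j\omega_j,\qquad h=h_0N^{-s},\tag{1}$$
with independent $\xi_j\in\{-1,0,1\}$. For a small fixed $h_0>0$, all these parameters belong to $\mathcal P$.

Both likelihoods factorize over cells, so the $\xi_j$ remain independent given either sample. Let $\chi_j\in\{-1,1\}$ be a function of $\xi_j$, with posterior mean $\bar\chi_j$. Let $n_j$ count the unlabelled observations in cell $j$.

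**Lemma 2.** *Let $M,T,T'$ be deterministic sequences with $(T'-T)/\sqrt M\to\infty$. Suppose that, with probability tending to one, $\max_{|S|=M}\sum_{j\in S}\bar\chi_j$ is at most $T$ for the unlabelled sample and at least $T'$ for the labelled sample. Then $\delta(n,m)\to1$.*

*Proof.* Consider the task of choosing $S$ with $|S|=M$ and $\sum_{j\in S}\chi_j>(T+T')/2$. The posterior variance of this sum is at most $M$. By Chebyshev's inequality, every unlabelled rule succeeds with probability $o(1)$, whereas the maximizing labelled rule succeeds with probability $1-o(1)$. ∎

## 3 Estimation

Every construction starts from an estimator computed on a separate part of the sample.

**Lemma 3.** *Let $s\le1$ and $\rho=n^{-s/(2s+1)}L^2$. From any fixed positive fraction of the unlabelled sample, one can compute $(\hat\theta,\hat g)$ in a finite subset of $\mathcal P$ such that, with high probability,*
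$$|\hat\theta-\theta|+\|\hat g-g\|_\infty\le\rho.$$
*If $s\le1/2$, one can also require $|\hat\theta-\theta|\le\rho^2$.*

*Proof.* Divide $[0,1]$ into bins of length $\ell\asymp n^{-1/(2s+1)}$. In each bin $B$, minimize
$$\sum_{U_i\in B}\Big\{\int p_\eta^2(y\mid X_i)\,dy-2p_\eta(Y_i\mid X_i)\Big\}$$
over an $n^{-1}$-net of $H$ of polynomial size.

Let $\eta_B$ be a net point within $O(\ell^s)$ of $\eta(u)$ throughout $B$, and let $\eta$ be a net point at distance $t\ge\ell^sL$ from it. The contribution of one observation to the difference of their criteria is $O(t)$ and has variance $O(\ell t^2)$. Its mean is $\gtrsim\ell t^2$ by Lemma 1. By Bernstein's inequality, $\eta$ is preferred to $\eta_B$ with probability at most $\exp(-c_0n\ell t^2)\le\exp(-c_1L^2)$. A union bound gives an estimator $\tilde\eta(\cdot)$ with uniform error $O(\rho/L)$.

By the Arzelà–Ascoli theorem, $\mathcal P$ has a finite $n^{-1}$-net in the supremum norm. Its element nearest to $\tilde\eta$ proves the first claim.

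On fresh observations, consider
$$\tilde\eta(U)+E\{I_{\tilde\eta(U)}(X)\mid U\}^{-1}\nabla\log p_{\tilde\eta(U)}(Y\mid X).$$
This vector has bounded variance, and its conditional mean given $U$ is $\eta(U)+O(\rho^2/L^2)$. Averaging its $\theta$-coordinates gives an estimator with error $O_P(\rho^2/L^2+n^{-1/2})$, which is $o_P(\rho^2)$ for $s\le1/2$. Now select the net element nearest to the two estimators in the norm $\rho^{-2}|\theta|+\rho^{-1}\|g\|_\infty$. ∎

Sampling from the fitted model is accurate when $m\rho^2\to0$, that is, for about $n^{2s/(2s+1)}$ observations. All the thresholds below are polynomially larger.

## 4 Smooth curves

A direction is a function $v(u)=(\dot\theta,\dot g(u))$ with $\dot\theta$ constant and $\dot g$ square integrable. Define
$$\mathcal I_\vartheta(v)=E\{v(U)^\top I_{\eta(U)}(X)v(U)\},\qquad\mathcal J_\vartheta(v)=E\{v(U)^\top J_{\eta(U)}(X)v(U)\},$$
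and
$$\lambda^*=\inf_{\vartheta\in\mathcal P,\ v\ne0}\frac{\mathcal I_\vartheta(v)}{\mathcal J_\vartheta(v)}.$$
Lemma 1 gives $\lambda^*>0$. Also $\lambda^*<1$, because the labelled score is not a function of $(X,U,Y)$.

We use the following result of Zaitsev (1987), as stated in Berthet and Mason (2006, (1.1)). Consider a sum of independent centred vectors of fixed dimension, each bounded by $B$. For each $t>0$, it can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $t$ with probability at most $c_1\exp(-c_2t/B)$. The constants depend only on the dimension.

**Theorem 1.**

(a) *If $s>1/2$ and $m\le\lambda n$ with $\lambda<\lambda^*$, then $\delta(n,m)\to0$.*

(b) *If $s>0$ and $m\ge\lambda n$ with $\lambda>\lambda^*$, then $\liminf\delta(n,m)>0$.*

*Proof.* (a) We may take $s\le1$ and $m=\lfloor\lambda n\rfloor$. Choose $\varepsilon>0$ with $\lambda<(1-\varepsilon)^4\lambda^*$. Keep $n_1=\lfloor(1-\varepsilon)n\rfloor$ observations and apply Lemma 3 to the rest. We reuse the first $m$ covariate vectors in the output, and condition on all covariates and on the estimator.

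*Step 1: blocks.* Let $R$ be a large fixed integer, let $k=n^\gamma$, and let $N\sim n/k$ be a multiple of $R$. Since $s>1/2$, we can choose $\gamma>0$ so that
$$nN^{-2s}\to0,\qquad nk\rho^4\to0.$$
Divide $[0,1]$ into $N$ equal cells. Replacing $g$ by its midpoint value in each cell changes either sample by $O(nN^{-2s})$ in squared Hellinger distance, so we make this replacement.

Group cells whose indices agree modulo $N/R$. Each resulting block has one cell in each interval $[(i-1)/R,i/R]$. Its parameter consists of $\theta$ and $R$ values of $g$. Let $d$ be the difference between this parameter and its estimate, so $|d|\lesssim\rho$.

Let $P_d$ be the law of the unlabelled responses $\mathbf y$ in a block, and $Q_d$ the law of the required labels and responses $\mathbf w$. Let $S$ and $V$ be their scores at $d=0$, with covariance matrices $\Sigma$ and $\Gamma$.

A block direction $d$ defines a direction $v$ that is constant on each of the $R$ intervals. Bernstein's inequality and uniform continuity give, with high probability and in every block,
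$$d^\top\Sigma d=\frac{n_1R}N\{\mathcal I_\vartheta(v)+e_1\|v\|_2^2\},\qquad d^\top\Gamma d=\frac{mR}N\{\mathcal J_\vartheta(v)+e_2\|v\|_2^2\}.$$
Here $|e_1|$ and $|e_2|$ are uniformly as small as we wish when $R$ and then $n$ are large. Each block also has $O(k)$ observations. By Lemma 1, we may therefore assume
$$(1-\varepsilon)^2\Sigma\succeq\Gamma,\qquad\|\Sigma^{-1}\|\lesssim1/k.\tag{2}$$

For one observation, the likelihood ratio differs from its linear approximation by $O(|d|^2)$ in $\|\cdot\|_2$. This is a direct Gaussian calculation for $q$, and follows for $p$ by conditional expectation. Multiplying the ratios and using independence gives
$$\frac{dP_d}{dP_0}=1+d^\top S+W_P,\qquad\frac{dQ_d}{dQ_0}=1+d^\top V+W_Q,\qquad\|W_P\|_2+\|W_Q\|_2\lesssim k\rho^2.\tag{3}$$

*Step 2: coupling.* Fix an integer $j>5/\gamma$. Individual scores are $O(1+y^2)$. Truncating at $|y|\le L$ and recentring changes their sums in $\|\cdot\|_j$, and their covariances, by less than any power of $1/n$. Zaitsev's result with $B\asymp L^2$ and $t=L^4$ thus couples $S$ and $V$ with $G_S\sim N(0,\Sigma)$ and $G_V\sim N(0,\Gamma)$ so that
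$$\|S-G_S\|_j+\|V-G_V\|_j\lesssim L^4.$$
Optimal couplings can be selected measurably in the conditioning variables (Villani, 2009, Corollary 5.22).

By (2), we may take $G_S$ to be $G_V/(1-\varepsilon)$ plus independent centred Gaussian noise. Join these couplings into a Markov chain $\mathbf w,G_V,G_S,\mathbf y$. This couples $Q_0$ with $P_0$, and
$$e(\mathbf w):=V-(1-\varepsilon)E(S\mid\mathbf w)=E\{V-G_V-(1-\varepsilon)(S-G_S)\mid\mathbf w\}$$
satisfies $Ee=0$ and $\|e\|_j\lesssim L^4$.

*Step 3: correction.* Let $\mathsf K_0$ be the conditional law of $\mathbf w$ given $\mathbf y$. Define a signed kernel of total mass one by
$$\mathsf K(d\mathbf w\mid\mathbf y)=(1-\varepsilon)\mathsf K_0(d\mathbf w\mid\mathbf y)+\{\varepsilon+e(\mathbf w)^\top\Sigma^{-1}S(\mathbf y)\}\,Q_0(d\mathbf w).$$
By (3), the density of $\mathsf KP_d$ with respect to $Q_0$ is
$$1+d^\top V+(1-\varepsilon)E(W_P\mid\mathbf w)+e^\top\Sigma^{-1}E_0(SW_P).$$
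It therefore equals $\Lambda+F_1$, where $\Lambda=dQ_d/dQ_0$ and $\|F_1\|_2\lesssim k\rho^2$.

The Cauchy–Schwarz and Rosenthal inequalities give $E_d|S|^j\lesssim k^{j/2}$. Hence the expected negative mass of $\mathsf K$ is at most
$$\varepsilon^{1-j}E|e|^j\,E_d|\Sigma^{-1}S|^j\lesssim(L^4/\sqrt k)^j\lesssim n^{-2}.$$
We sample from the normalized positive part of $\mathsf K$. The output has density $\Lambda+F_1+F_2$, with $\|F_2\|_1\lesssim n^{-2}$.

Where $\Lambda\ge1/2$, the squared Hellinger integrand is at most $8F_1^2+2|F_2|$. Elsewhere it is at most $|F_1|+|F_2|$, and
$$Q_0(\Lambda<1/2)\lesssim E(d^\top V)^4+EW_Q^2\lesssim k^2\rho^4.$$
By Cauchy–Schwarz, the squared Hellinger error in one block is $O(k^2\rho^4+n^{-2})$. Summing over the independent blocks gives $O(nk\rho^4+n^{-1})\to0$.

(b) Choose $\vartheta$ and a smooth direction $v$ with $\mathcal I_\vartheta(v)<\lambda\mathcal J_\vartheta(v)$, and take $m=\lceil\lambda n\rceil$. Compare $\vartheta$ with $\vartheta+v/\sqrt n\in\mathcal P$. By local asymptotic normality, their total variation distance tends to $2\Phi(\sqrt{\mathcal I_\vartheta(v)}/2)-1$ without labels and to $2\Phi(\sqrt{\lambda\mathcal J_\vartheta(v)}/2)-1$ with labels. Kernels contract total variation, so $2\liminf\delta(n,m)$ is at least the difference of these limits, which is positive. ∎

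## 5 Rough curves

Both constructions in this section approximate a Poisson process with intensity $2mQ_\vartheta$. As $m\to\infty$, this process has at least $m$ points with high probability, and choosing $m$ of them at random gives the required sample. We use the fact that the squared Hellinger distance between Poisson processes with intensities $\nu,\nu'$ is at most $\int(\sqrt\nu-\sqrt{\nu'})^2$.

Hats denote fitted quantities. We describe an output point by $(x,u,c,r)$, with response $y=\hat\mu_c(x)+\hat\sigma_cr$, and put
$$d_c(u)=\{g_c(u)-\hat g_c(u)\}/\hat\sigma_c.$$
For $m\le n$, the target intensity has mass $o(1)$ on $|r|>2\sqrt L$, so this region is ignored.

### 5.1 Unequal variances

Consider the following condition. After relabelling, it holds near each simulation scenario of Hwang et al. (2024).

**(V)** Throughout $H$, $\sigma_C>\max_{c<C}\sigma_c$.

The standardized intercept score is $\psi_\eta(x,y)=(z_cr_c)_{c\le C}$. Define
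$$b(\eta)=\inf_{\|v\|_\infty=1}\ \sup_{x,y}\ v^\top\psi_\eta(x,y),\qquad b^*=\inf_{\eta\in H}b(\eta).$$
The function $v^\top\psi_\eta$ has mean zero and, by Lemma 1, does not vanish identically. Its supremum is therefore positive, and it is lower semicontinuous in $(\eta,v)$. Thus $b^*>0$, with or without (V).

Under (V), the first $C-1$ coordinates of $\psi_\eta$ tend uniformly to zero as $y\to\pm\infty$, while the last tends to $\pm\infty$. The supremum is then infinite unless $v_C=0$, in which case it is finite and continuous in $(\eta,v)$. Hence $b(\cdot)$ is continuous and $b^*<\infty$.

**Lemma 4.** *Let $0<b<b^*$. There is $\kappa\in(0,1]$ with the following property. For every $\eta=(\theta,a)\in H$, every $u$ and $c$, and every $|t|\le b$, some function $A(x,y)\in[0,1]$ satisfies*
$$E_{\eta'}\{A(X,Y)\mid U=u\}=\kappa\Big\{1+t\,\frac{a'_c-a_c}{\sigma_c}+O\big(|\theta'-\theta|+|\eta'-\eta|^2\big)\Big\}$$
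*for all $\eta'=(\theta',a')\in H$.*

*Proof.* Consider the vectors $\iint\nu\psi_\eta\,dx\,dy$, where $\nu$ is a bounded, compactly supported probability density. They form a convex set whose support function is at least $b^*\|v\|_\infty$. This set therefore contains the open $\ell_1$-ball of radius $b^*$.

Fix $b'\in(b,b^*)$ and choose $2C$ densities representing the vertices of the ball of radius $b'$. At all parameters close to $\eta$, mixtures of these densities still represent the whole ball of radius $b$. By compactness, one finite list of densities suffices for all of $H$.

Choose a mixture $\nu$ representing $t$ times the $c$th unit vector, and set
$$A=\frac{\kappa\,\nu(x,y)}{p_\eta(y\mid x)f(x\mid u)}.$$
For a small uniform $\kappa$, we have $A\le1$. Since $\partial_{a_j}\log p_\eta=z_jr_j/\sigma_j$, a Taylor expansion of $p_{\eta'}$ proves the claim. ∎

**Theorem 2.** *Assume (V), and for $s<1/2$ put*
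$$K^*=\tfrac32\{2s(1-2s)b^*\}^{2/3}.$$

(a) *If $s<1/2$ and $m\le n^{2s}\exp(KL^{2/3})$ with $K<K^*$, then $\delta(n,m)\to0$.*

(b) *If $s<1/2$ and $m\ge n^{2s}\exp(KL^{2/3})$ with $K>K^*$, then $\delta(n,m)\to1$.*

(c) *If $s=1/2$, then for every $\varepsilon>0$, $\delta(n,m)\to0$ when $m\le n^{1-\varepsilon}$, and $\liminf\delta(n,m)>0$ when $m\ge\varepsilon n$.*

*Proof.* For a given $b$, write $t=\{2s(1-2s)bL\}^{1/3}$.

(a) By monotonicity, we may choose $b<b^*$ and $\gamma\in(0,3/2)$ and take $m=\lfloor n^{2s}e^{\gamma t^2}\rfloor$. Apply Lemma 3 to half of the sample. A residual $r$ will be assembled from $k(r)=\lceil|r|/b\rceil=O(\sqrt L)$ observations.

From the other half, form independent Poisson samples of mean size $n'=n/L^3$, indexed by $(k,i,l)$ with $i\le k\le\lceil2\sqrt L/b\rceil$ and $l\le L$. There are enough observations with high probability. For each $k$, divide $[0,1]$ into
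$$N_k=\big\lfloor\tfrac12\kappa n'\{n'/(2m)\}^{1/k}\big\rfloor$$
intervals of equal $U$-probability. For large $n$ we have $N_k\ge n'$, and so
$$w_k:=\{\kappa(1-e^{-n'/N_k})\}^k\ge\{\kappa n'/(2N_k)\}^k\ge2m/n'.$$

Generate proposals $(x,u,c,r)$ from a Poisson process with intensity
$$2mf(x,u)\hat\pi_c(x)\varphi(r)/w_{k(r)},\qquad|r|\le2\sqrt L.$$
A cell of the $k$th partition receives on average at most $n'/N_k\le1$ proposals with $k(r)=k$. The probability that any cell receives more than $L$ is $O(n\sqrt L/\lfloor L\rfloor!)=o(1)$. We may thus analyze the construction as if samples were available for all $l$.

The $l$th proposal of type $k$ in a cell is accepted if both of the following occur.

1. Each sample $(k,i,l)$, $i\le k$, has an observation in that cell. One such observation $(X',U',Y')$ is chosen at random from each.
2. All $k$ chosen observations pass independent tests. The passing probability is $A(X',Y')$ from Lemma 4, applied to $(\hat\eta(U'),U',c,r/k)$.

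Different proposals use independent pieces of the data, so the accepted proposals form a Poisson process. We have $|\hat\theta-\theta|\le\rho^2$, and $d_c$ varies by $O(N_k^{-s})$ within a cell. The acceptance probability is therefore
$$w_k\{1+rd_c(u)/k+O(\rho^2+N_k^{-s})\}^k=w_k\{1+rd_c(u)+O(L\rho^2+LN_k^{-s})\}.$$
The target intensity is
$$2mf(x,u)\hat\pi_c(x)\varphi(r)\{1+rd_c(u)+O(L\rho^2)\}.$$
The squared Hellinger error is thus bounded by a constant times
$$mL^2\rho^4+mL^2\sum_ke^{-b^2(k-1)^2/2}N_k^{-2s}+o(1).\tag{4}$$

The first term vanishes because $2s<4s/(2s+1)$. Uniformly in $k$,
$$\log N_k=L+(1-2s-o(1))L/k-O(\log L).$$
The logarithm of the $k$th contribution to (4) is therefore at most
$$\gamma t^2-\frac{b^2(k-1)^2}2-(1-o(1))\frac{t^3}{bk}+O(\log L).$$
Since $\min_{y>0}(y^2/2+t^3/y)=3t^2/2$, this is at most $(\gamma-3/2+o(1))t^2$. There are $O(\sqrt L)$ contributions, so (4) tends to zero.

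(b) By monotonicity, we may choose $b>b^*$ and $\varepsilon>0$ and take
$$m=\big\lceil n^{2s}\exp\{\tfrac32(1+2\varepsilon)^2t^2\}\big\rceil.$$
By continuity, there are $(\theta,g_0)\in\mathcal P$, $u_0$, and $v$ with $\|v\|_\infty=1$ such that $\sup_{x,y}v^\top\psi_\eta\le b$ for all $\eta$ near $(\theta,g_0(u_0))$. Use (1) on a short interval $G$ containing $u_0$, with uniform signs $\chi_j=\xi_j$. Set
$$N=\lceil ne^{t^2/(2s)}\rceil,\qquad M=\lceil N^{2s}\rceil,\qquad k=\lceil(1+\varepsilon)t/b\rceil.$$

Each unlabelled observation contributes at most $2hb$ to the log-likelihood ratio of $\xi_j=1$ against $\xi_j=-1$. Hence $\bar\chi_j\le hbn_j$. Since $k\log(N/n)\ge(1+\varepsilon)(1-2s)L$, for a constant $c_0$ we have
$$E\sum_j(n_j-k)_+\le\sum_jE\binom{n_j}{k+1}\le N(c_0n/N)^{k+1}\le n^{2s-\varepsilon(1-2s)+o(1)}=o(M).$$
The unlabelled condition of Lemma 2 thus holds with
$$T=hb(k+1)M=hM\{(1+\varepsilon)t+O(1)\}.$$

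Choose $c$ with $|v_c|=1$. Mark a labelled observation if it has label $c$, lies in the middle half of a cell, and satisfies $v_cr_c\ge(1+2\varepsilon)t$, where $r_c$ is computed under $g_0$. Given the signs, the number of marked observations is binomial with mean at least a constant times
$$mt^{-1}\exp\{-(1+2\varepsilon)^2t^2/2\}\gg n^{2s}e^{t^2}\asymp M.$$
Each shares its cell with another observation with probability $O(m/N)=o(1)$. With high probability, at least $M$ of them are therefore alone in their cells.

In these cells, $\bar\chi_j=\tanh(hv_cr_c)$. We may take $T'=M\tanh\{h(1+2\varepsilon)t\}$. Then $(T'-T)/\sqrt M\asymp t\to\infty$, and Lemma 2 applies.

(c) The first claim follows from the construction in (a), with a smoothness slightly below $1/2$.

For the second, take $m=\lceil\varepsilon n\rceil$ with $\varepsilon<1$. Use the prior from (b) with $N=\lceil Rn\rceil$, and change the marking threshold to $3b$. For some $\varepsilon'>0$ independent of $R$, at least $2M$ observations are marked with high probability, where $M=\lfloor\varepsilon'n\rfloor$.

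In either sample, the number of pairs sharing a cell has mean $O(n/R)$ and variance $O(n)$. For large fixed $R$, it is at most $M/2$ with high probability. The labelled sample then has $M$ cells with $\bar\chi_j\ge\tanh(3bh)$. In the unlabelled sample, $\bar\chi_j\le hbn_j$ and $\sum_{j\in S}n_j\le2M$ whenever $|S|=M$.

Now $h\sqrt M\to h_1>0$. Consider the task of choosing $S$ with $|S|=M$ and $\sum_{j\in S}\chi_j>0$. By stochastic monotonicity and the Berry–Esseen theorem, the success probability is at least $\Phi(3bh_1)-o(1)$ with labels and at most $\Phi(2bh_1)+o(1)$ without them. ∎

Under (V), Theorems 1 and 2 show that a labelled sample of size proportional to $n$ can be simulated if and only if $s>1/2$.

### 5.2 Crossing experts

We now consider the case in which the linear parts expose every tail.

**(X)** The variance is common and unknown. For every $\eta\in H$ and every $c$, the mean $\mu_c(x)$ is strictly the largest at some $x\in[0,1]^p$ and strictly the smallest at another.

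For two experts, this says that their regression hyperplanes cross inside the covariate region.

**Theorem 3.** *Assume (X), and put $m_n=n^{\min\{1,\,8s/(4s+1)\}}$.*

(a) *If $m\le m_nn^{-\varepsilon}$ for some $\varepsilon>0$, then $\delta(n,m)\to0$.*

(b) *If $s<1/4$ and $m/m_n\to\infty$, then $\delta(n,m)\to1$.*

For $s\ge1/4$, the matching lower bound is Theorem 1(b).

*Proof.* (a) We may assume $s\le1/4$ and $m\to\infty$. Divide $[0,1]$ into $N=\lceil n^{2/(4s+1)}\rceil$ intervals of equal $U$-probability. Then
$$N\ge n,\qquad n^2/N\asymp N^{4s}\asymp m_n.$$
Apply Lemma 3, and fix $D\ge2$ with $\rho^{D+1}\lesssim n^{-2}$.

*Step 1: isolating an expert.* By compactness, there is $\Delta>0$ with the following property. For each $\eta\in H$ there are balls $B_c^\pm\subset[0,1]^p$ of radius $\Delta$ on which the means are pairwise at least $\Delta$ apart, with $\mu_c$ largest on $B_c^+$ and smallest on $B_c^-$. The balls can be taken from a finite list. We use those belonging to $\hat\eta(u)$, with the bounded weights
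$$w_c^\pm(x,u)=\frac{1\{x\in B_c^\pm\}}{\operatorname{vol}(B_c^\pm)f(x\mid u)},\qquad w=w_1^+.$$

Let $x$ belong to one of these balls. By Lemma 1(a) and compactness, the functions
$$\partial_y^j\phi(y;\hat\mu_{c'}(x),\hat\sigma^2),\qquad0\le j\le2D,\quad c'\le C,$$
have a uniformly invertible Gram matrix. Let $P$ be a polynomial of degree at most $D$ with bounded coefficients. There is then a uniformly bounded function $\Psi_{c,P}(y)$ whose integrals against these functions agree with those of $P$ when $c'=c$, and vanish otherwise.

By the heat equation, these functions span all derivatives of $\phi$ in $(\mu,\sigma^2)$ through order $D$. Taylor's theorem gives
$$E\{\Psi_{c,P}(Y)\mid X=x,U=u\}=\pi_c(x)\int P(y)\phi(y;\mu_c(x),\sigma^2)\,dy+O(n^{-2}).\tag{5}$$

*Step 2: improving the estimate of $\theta$.* Use a fresh fraction of the sample at each stage.

Averages of $w\,(1,X)\Psi_{c,1}$ estimate $E\{w\,(1,X)\pi_c(X)\}$ at rate $n^{-1/2}$. For $c<C$, these moments form the gradient of $E\{w\log\sum_c\exp(\alpha_{0c}+X^\top\alpha_c)\}$, which is strongly convex on bounded sets. Moment matching therefore gives a root-$n$ estimate $\tilde\pi$ of the gate.

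Let $x_0(U)$ be the centre of $B_1^+$. By (5), the average of $w\,(X-x_0)\Psi_{c,y}/\tilde\pi_c$ estimates $\Delta^2\beta_c/(p+2)$ at rate $n^{-1/2}$. This gives $\tilde\beta_c$.

Put $W_j=w\Psi_{1,P_j}/\tilde\pi_1$, where $P_j(y)=(y-x^\top\tilde\beta_1)^j$. Given $U=u$, the means of $W_1$ and $W_2$ are $g_1(u)$ and $g_1(u)^2+\sigma^2$, with uniform error $O_P(n^{-1/2})$. For two observations in one cell, the bounded statistic $(W_2+W_2')/2-W_1W_1'$ therefore has mean $\sigma^2+O_P(N^{-2s}+n^{-1/2})$. Average it over the cells occupied by both of two Poisson subsamples, of which there are of order $n^2/N$. The resulting error is $O_P(m_n^{-1/2})$.

Selecting a net element as in Lemma 3, we may now assume
$$|\hat\theta-\theta|\lesssim Lm_n^{-1/2},\qquad\|\hat g-g\|_\infty\lesssim\rho.\tag{6}$$
From now on, the objects of Step 1 refer to this estimator.

*Step 3: a test for a pair.* Fix $c$ and $|r|\le2\sqrt L$. Consider independent observations at $u$ and $u'$ in one cell, and use the fit $\hat\eta(u)$ for both. Put
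$$d=\frac{g(u)-\hat g(u)}{\hat\sigma},\qquad d'=\frac{g(u')-\hat g(u)}{\hat\sigma},\qquad\mathcal E(t,y)=e^{ty-y^2/2}.$$
We construct a function $A$ of the pair such that
$$0\le\varphi(r)A\le e^{15L^{3/4}},\qquad EA=\mathcal E(r,d_c)\{1+O(L^3m_n^{-1/2})\}.\tag{7}$$

Let $\tau=L^{1/4}$. Put $\tau'=2\tau$ if $|r|\ge4\tau$, and $\tau'=6\tau$ otherwise. Let $\zeta_1$ be symmetric, with $|\zeta_1|$ uniform on $[\tau',\tau'+1]$. Independently, let $\zeta_2$ have a bounded, compactly supported density that is bounded below near zero and has the first $D$ standard normal moments. Such a density is obtained by truncating $\varphi$ far out and adding a small polynomial on $[-1,1]$.

Let $\nu_0$ be the density of $(r+\zeta_1,\zeta_2-\zeta_1)$. On its support,
$$\tau\le|t|\le|r|+7\tau,\qquad\tau\le|t'|\le7\tau.\tag{8}$$
For a function $\nu$, write $F_\nu=\iint\nu(t,t')\mathcal E(t,d_c)\mathcal E(t',d_c')\,dt\,dt'$. Then
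$$F_{\nu_0}=\mathcal E(r,d_c)\,E\cosh\{\zeta_1(d_c-d_c')\}+O(n^{-2})=\mathcal E(r,d_c)\{1+O(LN^{-2s})\}.\tag{9}$$
The symmetry of $\zeta_1$ has removed the first-order effect of the difference between $u$ and $u'$.

The density $\nu_0$ is bounded below on a square of fixed size within distance $L$ of the origin. Let $\nu_1$ be polynomial on this square and zero elsewhere, with the moments of the standard bivariate normal law through degree $D$. Then $|\nu_1|\lesssim L^D$ and $F_{\nu_1}=1+O(n^{-1})$. With $\varepsilon_n=L^{-D-1}$, the function $\nu=\nu_0-\varepsilon_n\nu_1$ is nonnegative for large $n$.

Let $R,R'$ be the fitted standardized residuals of the pair with respect to expert $c$, and define
$$A_0=w_c^{\operatorname{sign}R}(X,u)\,w_c^{\operatorname{sign}R'}(X',u')\,\frac{\nu(R,R')}{\varphi(R)\varphi(R')}.$$
Suppose first that $\theta=\hat\theta$. The event that both labels equal $c$ contributes exactly $F_\nu$ to $EA_0$. A label $c'\ne c$ replaces the factor $\mathcal E(t,d_c)$ by the average over $B_c^{\operatorname{sign}t}$ of
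$$\frac{\hat\pi_{c'}(x)\varphi(t+\beta(x))}{\hat\pi_c(x)\varphi(t)}\,\mathcal E(t+\beta(x),d_{c'}),\qquad\beta(x)=\frac{\hat\mu_c(x)-\hat\mu_{c'}(x)}{\hat\sigma}.$$
The gap $\beta(x)$ has the sign of $t$ and size at least $\Delta/\hat\sigma$, so the leading fraction is $O(e^{-\Delta\tau/\hat\sigma})$.

It follows that $EA_0-F_\nu$ is a sum of functions of pairs $(d_{c_1},d'_{c_2})$, whose derivatives through order $D+1$ are $O(L^{D+1}e^{-\Delta\tau/\hat\sigma})=o(\varepsilon_n)$. Apply (5) with Hermite polynomials in the standardized residual and weights $w/\hat\pi_{c_1}$ and $w/\hat\pi_{c_2}$. This shows that every monomial $d_{c_1}^i(d'_{c_2})^j$ with $i+j\le D$ is, up to $O(n^{-2})$, the mean of a bounded function of the pair. By Taylor expansion, there is a function $A_1$, depending only on the fit, with
$$|A_1|\le\varepsilon_n,\qquad EA_1=EA_0-F_\nu+O(n^{-2}).$$

Put $A=A_0+\varepsilon_n-A_1$. Then $A\ge0$ and $EA=F_{\nu_0}+O(n^{-1})$. The upper bound in (7) follows from (8).

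Finally, changing $\hat\theta$ to $\theta$ changes $EA$ by $O(L^2|\hat\theta-\theta|)$. Indeed, $A_0$ is nonnegative and supported where both responses are $O(L)$, while $A_1$ is bounded. Together with (6) and (9), this proves (7).

*Step 4: simulation.* Put $\kappa_n=e^{-15L^{3/4}}$ and $n'=n/L^2$. Form $\lfloor L\rfloor$ auxiliary Poisson samples of mean size $n'$, and a primary Poisson sample of mean size
$$n_0=\frac{8m\sqrt L}{\kappa_n(1-e^{-n'/N})}\le n^{1-\varepsilon+o(1)}.$$
With high probability there are enough data, and no cell contains more than $L$ primary observations.

For a primary observation at $u$, draw $(x,c)$ from $f(x\mid u)\hat\pi_c(x)$ and draw $r$ uniformly from $[-2\sqrt L,2\sqrt L]$. If it is the $l$th primary observation in its cell, choose a partner in that cell from the $l$th auxiliary sample. If a partner exists, output $(x,u,c,r)$ with probability $\kappa_n\varphi(r)A$.

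As in Theorem 2, this is independent thinning, up to an event of vanishing probability. By (7), the output intensity is
$$2mf(x,u)\hat\pi_c(x)\varphi(r-d_c(u))\{1+O(L^3m_n^{-1/2})\}.$$
By (6), the target intensity has the same form. The squared Hellinger error is $O(mL^6/m_n)+o(1)\to0$.

(b) We may assume $m\le n$. Use (1) with $G=[0,1]$, $v=(1,0,\dots,0)$, and the same $N$, so that $h^{-4}\asymp m_n$. Let $\xi_j$ equal $0,1,-1$ with probabilities $1/2,1/4,1/4$. Put $\chi_j=1$ exactly when $\xi_j=0$, and take $M=\lfloor\sqrt{mm_n}\rfloor$. Compute $z_1$ and $r_1$ under $g_0$.

Let $\Lambda_j$ be the likelihood ratio of $\chi_j=-1$ against $\chi_j=1$, so that $\bar\chi_j=(1-\Lambda_j)/(1+\Lambda_j)$. Without labels, $\Lambda_j$ is the average over the two signs of
$$\prod_{U_i\in\text{cell }j}\big\{1-z_1+z_1\mathcal E(r_1,\pm h\omega_j(U_i))\big\}.$$
Jensen's inequality gives $\Lambda_j\ge e^{-n_jh^2/2}$, and hence $\bar\chi_j\le n_jh^2/4$.

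A cell with one observation satisfies a stronger bound. For $0\le y\le1$, the quantity $e^{-y^2/2}\cosh(yr_1)$ is at least $1-y^2/2$, and it is at least one when $|r_1|\ge2$. Therefore
$$\Lambda_j\ge1-\bar zh^2/2,\qquad\text{where }\bar z=\sup\{z_1:|r_1|\le2\}<1.$$
Only $O_P(n^2/N)=o_P(M)$ observations share a cell. Every set of $M$ cells thus satisfies
$$\sum_{j\in S}\bar\chi_j\le(\bar z+o_P(1))Mh^2/4.$$

Choose $r_0>0$ with $1-r_0^2>\bar z$. We have $M=o(m)$ and $m=o(N)$. With high probability, at least $M$ labelled observations are therefore alone in their cells, lie in the middle half, have label $1$, and satisfy $|r_1|\le r_0$. For these cells,
$$\Lambda_j=e^{-h^2/2}\cosh(hr_1)\le e^{-(1-r_0^2)h^2/2},$$
so $\bar\chi_j\ge(1-r_0^2-o(1))h^2/4$. Lemma 2 applies with $(T'-T)/\sqrt M\asymp h^2\sqrt M\asymp\sqrt{M/m_n}\to\infty$. ∎

## 6 Discussion

For smooth curves, the fraction of missing information gives the exact value of the labels in MoPLE. For rough curves, their value can be a power of the sample size, and the power depends on the arrangement of the experts. At $s=1/4$, for example, $n$ unlabelled observations are worth $n^{1/2+o(1)}$ labelled ones under (V), but $n^{1-o(1)}$ under (X). Crossing makes some individual labels harder to guess, yet it makes a labelled sample easier to simulate.

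A common variance alone does not give this improvement. Suppose that, for some $\vartheta$ and $u$, expert $c$ lies strictly below the highest expert at every $x$. Then $z_cr_c$ is bounded above near that parameter, which is all that the lower bound of Theorem 2 requires. Its construction requires only $b^*>0$. For $s<1/2$, the threshold is therefore again $n^{2s+o(1)}$.

These thresholds concern all bounded decision problems at once. They do not imply that estimating a particular coefficient becomes polynomially harder without labels. We have also assumed a known covariate density and a scalar $U$. It remains open to remove these assumptions, to identify the $n^{o(1)}$ factor in Theorem 3, and to decide whether crossing experts permit a labelled sample proportional to $n$ when $1/4\le s\le1/2$.

## References

Berthet, P. and Mason, D. M. (2006). Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes–Monograph Series*, 51, 155–172.

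Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics*, 24, 2384–2398.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Annals of Statistics*, 26, 279–287.

Castelli, V. and Cover, T. M. (1996). The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Transactions on Information Theory*, 42, 2102–2117.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39, 1–38.

Engle, R. F., Granger, C. W. J., Rice, J., and Weiss, A. (1986). Semiparametric estimates of the relation between weather and electricity sales. *Journal of the American Statistical Association*, 81, 310–320.

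Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Mathematical Methods of Statistics*, 11, 1–36.

Hwang, Y., Seo, B., and Oh, S. (2024). Mixture of partially linear experts. arXiv:2405.02905.

Jacobs, R. A., Jordan, M. I., Nowlan, S. J., and Hinton, G. E. (1991). Adaptive mixtures of local experts. *Neural Computation*, 3, 79–87.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 35, 1419–1455.

Lou, M., Bresler, G., and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Maleki, M. and McLachlan, G. J. (2026). Mixture of censored partially linear experts models for symmetric or asymmetric data with or without outlying observations. arXiv:2610.27424.

Mu, X., Pomatto, L., Strack, P., and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 89, 475–506.

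Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics*, 24, 2399–2430.

O'Neill, T. J. (1978). Normal discrimination with unclassified observations. *Journal of the American Statistical Association*, 73, 821–826.

Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Mathematical Statistics and Learning*, 1, 101–170.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48, 3589–3618.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Wu, X. and Liu, T. (2017). Estimation and testing for semiparametric mixtures of partially linear models. *Communications in Statistics – Theory and Methods*, 46, 8690–8705.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields*, 74, 535–566.
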